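\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Next}{\bigcirc}
\newcommand{\nec}{\Box}
\newcommand{\pos}{\Diamond}
\newcommand{\Un}{\mathbin{\mathcal{U}}}
\newcommand{\Rel}{\mathbin{\mathcal{R}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\half}{\tfrac12}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\Vi}{V_{\mathrm{ins}}}
\newcommand{\Vd}{V_{\mathrm{del}}}
\newcommand{\TSM}{\mathit{TSM}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\act}{\mathit{act}}
\newcommand{\ch}[1]{\mathrm{ch}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Safety and Strong Domain Independence in\\ Function-Free Temporal Equilibrium Logic}
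\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks which sentences of function-free, first-order \emph{Temporal Equilibrium Logic}, with future operators over infinite traces, can be grounded without regard to the universe. Aguado et al.\ proved \emph{domain independence} for splittable rules whose variables all occur in the positive body. We define a syntactic \emph{safety} condition for sentences with any nesting of quantifiers, connectives and temporal operators, and prove that it guarantees domain independence. Then we prove a converse. Call a sentence \emph{strongly domain independent} if it is domain independent in conjunction with every program of next-step rules, splittable or not, whose variables occur in their positive bodies. A sentence has this property if and only if it is equivalent, on finite universes, to a safe one. So, up to that equivalence, no sound condition that accepts those programs and is closed under conjunction can accept more than ours. Finally, we show that strong domain independence is EXPSPACE-complete for propositional combinations of alternation-free prenex sentences, and undecidable for every prefix that contains both quantifiers.
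\end{abstract}

\section{Introduction}

Systems for Answer Set Programming (ASP) deal with variables by replacing them with constants. This is justified when the program is \emph{domain independent}, that is, when further constants would not change its stable models. For dynamic problems, ASP has been extended with the operators of Linear-time Temporal Logic (LTL), which gives \emph{Temporal Equilibrium Logic} (TEL)~\cite{ACPV08,Survey}. Aguado, Cabalar, Di\'eguez, P\'erez and Vidal~\cite{Source} defined a first-order version of TEL. Their main theorem establishes domain independence for \emph{splittable} rules in which every variable occurs in the positive body.

More liberal conditions are known in two neighbouring settings. Lee, Lifschitz and Palla~\cite{LLP} and Cabalar, Pearce and Valverde~\cite{CPV09} define safety for prenex sentences without temporal operators. Hahn, Nemes, Romero and Schaub~\cite{HNRS26} ground rules with nested temporal expressions over finite traces, provided that each variable is bound by a suitable body atom. This leaves three gaps. First, these conditions do not cover arbitrary nestings of quantifiers and temporal operators, and the usual prenex transformation is unavailable because $\forall$ does not commute with $\pos$. Second, they are sufficient conditions, and to our knowledge none comes with a converse. For the relational calculus, every domain independent query has a safe equivalent~\cite{AHV95}, but that classical result involves no minimisation of models. Third, they do not tell us whether a rejected sentence could in fact have been grounded.

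In this note we address the three points for function-free TEL with future operators over infinite traces. We extend the theorem of~\cite{Source} to a safety condition on arbitrary sentences (Theorem~\ref{th:di}). Our main result, Theorem~\ref{th:main}, is its converse: a sentence remains domain independent when any \emph{body-safe} program (Section~\ref{sec:tel}) is added if and only if it is equivalent, on finite universes, to a safe sentence. These sentences form the largest class of domain independent sentences that contains the body-safe programs and is closed under conjunction. Even without temporal operators, some of them have no equivalent that is safe in the sense of~\cite{LLP}. We also give a converse inside the splittable fragment (Theorem~\ref{th:prog}), and determine the complexity of membership in the class for every quantifier prefix (Theorem~\ref{th:comp}).

\section{A motivating example}

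\begin{example}
We add four statements to the car driving scenario of~\cite{Source}. Here $\Un$ is ``until'' and $\ch{a}$ stands for the choice $a\vee\neg a$.
\begin{gather}
\forall x\forall y\,\nec\big(\mathit{Order}(x,y)\to(\mathit{Busy}(x)\Un \mathit{At}(x,y))\big)\label{e1}\\
\nec\big(\pos\forall x\,(\mathit{Car}(x)\to\exists y\,(\mathit{Depot}(y)\wedge \mathit{At}(x,y)))\to \mathit{Ok}\big)\label{e2}\\
\forall x\,\nec\big((\mathit{Parked}(x)\Un \mathit{Open})\to \mathit{Waits}(x)\big)\label{e3}\\
\forall x\forall y\,\big(x\neq y\to \ch{\mathit{Cleared}(x)}\vee\ch{\mathit{Cleared}(y)}\big)\label{e4}
\end{gather}
\end{example}

None of them is a splittable rule. Sentence~\eqref{e1} keeps a car busy until it reaches the city it was ordered to. Sentence~\eqref{e2} derives $\mathit{Ok}$ if at some moment all cars will be in depots. Both are harmless for grounding. Sentence~\eqref{e3} is not, although $x$ occurs in an unnegated body atom: if $\mathit{Open}$ is a fact, every element of the universe waits.

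Sentence~\eqref{e4} looks dangerous, since it makes choices about unguarded variables. It can also derive atoms. Together with the rules $\mathit{Cleared}(1)\to\mathit{Cleared}(2)$ and $\mathit{Cleared}(2)\to\mathit{Cleared}(1)$, for distinct cars $1$ and $2$, it yields a stable model in which both are cleared. Yet it never lets an unnamed element into a stable model of a safe theory. The proofs in~\cite{Source,LLP} discard all unnamed elements at once, and this can falsify~\eqref{e4}. Discarding a \emph{single} element cannot. We will see that this weaker property is the one that matters.

\section{Temporal Quantified Equilibrium Logic}\label{sec:tel}

Terms are variables or constants. An \emph{atom} has the form $p(t_1,\dots,t_n)$ with $n\ge0$; equalities do not count as atoms. Formulas are built from atoms, equalities and $\bot$ with $\wedge,\vee,\to,\forall,\exists$ and the temporal operators $\Next,\nec,\pos,\Un$ and $\Rel$ (release). We write $\neg\varphi$ for $\varphi\to\bot$, and use $\top$, $\leftrightarrow$ and $\neq$ as usual. Bound variables are tacitly renamed apart, and fresh constants and predicates are always available. The set of constants of $\varphi$ is $C_\varphi$. A finite theory is identified with its conjunction.

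A \emph{trace} over a non-empty set $D$ is a sequence $\bT=(T_i)_{i\ge0}$ of sets of atoms with arguments in $D$. We write $\bH\le\bT$ if $H_i\subseteq T_i$ for all $i$. A \emph{structure} $\M=\tuple{(D,\sigma),\bH,\bT}$ consists of a universe $D$, a map $\sigma$ from the constants in use to $D$, and traces $\bH\le\bT$ over $D$. It is \emph{finite} if $D$ is finite, and \emph{total} if $\bH=\bT$. We omit $(D,\sigma)$ when it is clear.

We use the standard three-valued presentation of the semantics (see~\cite{Survey}). Given $\M$, an assignment $\mu$ and an instant $i$, a formula has a value $|\varphi|_i^{\M,\mu}\in\{0,\half,1\}$. An atom has value $1$ if its instance is in $H_i$, value $\half$ if it is in $T_i\setminus H_i$, and value $0$ otherwise. An equality has value $1$ if its terms denote the same element and $0$ otherwise, and $\bot$ has value $0$. Both $\wedge$ and $\forall$ are minima, and both $\vee$ and $\exists$ are maxima. The value of $u\to v$ is $1$ if $u\le v$, and $v$ otherwise. Finally,
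\begin{gather*}
|\Next\varphi|_i=|\varphi|_{i+1},\qquad |\nec\varphi|_i=\min_{j\ge i}|\varphi|_j,\qquad |\pos\varphi|_i=\max_{j\ge i}|\varphi|_j,\\
|\varphi\Un\psi|_i=\max_{j\ge i}\ \min\{|\varphi|_i,\dots,|\varphi|_{j-1},|\psi|_j\},
\end{gather*}
and $\Rel$ is like $\Un$ with $\min$ and $\max$ exchanged. For a sentence, $|\varphi|^\M$ is its value at instant $0$, and $\M\models\varphi$ means $|\varphi|^\M=1$. Total structures only give the values $0$ and $1$, and behave as in first-order LTL. A routine induction gives \emph{persistence}:
\begin{equation}\label{pers}
|\varphi|^{\tuple{\bH,\bT},\mu}_i>0\quad\text{iff}\quad|\varphi|^{\tuple{\bT,\bT},\mu}_i=1 .
\end{equation}
Two sentences are \emph{finitely equivalent} if they have the same value in every finite structure.

A trace $\bT$ is a \emph{temporal stable model} of $\varphi$ on $(D,\sigma)$ if $\tuple{\bT,\bT}\models\varphi$ and no $\bH<\bT$ satisfies $\tuple{\bH,\bT}\models\varphi$. The set of these traces is $\TSM(\varphi,D,\sigma)$.

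\begin{definition}
A sentence $\varphi$ is \emph{domain independent} if $\TSM(\varphi,A,\sigma)=\TSM(\varphi,A',\sigma)$ for all finite non-empty sets $A\subseteq A'$ and all $\sigma\colon C_\varphi\to A$.
\end{definition}

For a finite non-empty set of constants $C\supseteq C_\varphi$, the grounding $\Gr_C(\varphi)$ replaces quantifiers by conjunctions and disjunctions over $C$. It only inspects atoms over $\sigma(C)$, and its stable models contain no others. Hence
\begin{equation}\label{gr}
\TSM(\Gr_C(\varphi),D,\sigma)=\TSM(\varphi,\sigma(C),\sigma).
\end{equation}
So the definition says, as in~\cite{Source}, that enlarging $C$ does not change the temporal stable models of $\Gr_C(\varphi)$.

\begin{definition}
A \emph{rule} is the universal closure of $B\to G$ or of $\nec(B\to G)$. The body $B$ is a conjunction of formulas $a$, $\Next a$, $\neg a$, $\Next\neg a$, $t=t'$ and $t\ne t'$, where $a$ is an atom. The head $G$ is a disjunction of formulas $a$ and $\Next a$. Either may be empty. The rule is \emph{splittable} if $\Next$ does not occur in it or every disjunct of $G$ starts with $\Next$. It is \emph{body-safe} if every variable occurs in a conjunct $a$ or $\Next a$ of $B$. A \emph{program} is a finite conjunction of rules; it is splittable or body-safe if all its rules are.
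\end{definition}

In these terms, Theorem~3 of~\cite{Source} states that body-safe splittable rules are domain independent.

\section{Safe Sentences and Domain Independence}\label{sec:safe}

We use two operations. If $N$ is disjoint from the universe of $\M$, then $\M+N$ adds $N$ to the universe and changes nothing else. The trace $\bT-d$ results from removing, at every instant, the atoms that contain $d$.

\begin{definition}\label{def:tests}
Let $A$ range over finite non-empty sets, $\sigma$ over maps $C_\varphi\to A$, and $d$ over objects outside $A$. Put $A^+=A\cup\{d\}$. The \emph{insertion} and \emph{deletion tests} for a sentence $\varphi$ are:
\begin{description}
\item[(Ins)] $|\varphi|^\M=|\varphi|^{\M+\{d\}}$ for every $\M=\tuple{(A,\sigma),\bH,\bT}$;
\item[(Del)] $|\varphi|^\M\ne\half$ for every $\M=\tuple{(A^+,\sigma),\bT-d,\bT}$.
\end{description}
\end{definition}

For instance, $\forall x(\neg q(x)\to p)$ fails only (Ins), and $\forall x\,\ch{p(x)}$ fails only (Del).

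Safety will be a syntactic guarantee that both tests succeed. For each test, we compute a set containing the values that a formula can take when $X$ is the set of variables denoting $d$.

\begin{definition}
The sets $\Vi(\psi,X),\Vd(\psi,X)\subseteq\{0,\half,1\}$ are given for an atom $a$ by
\[
\begin{array}{l|cc}
 & \Vi(a,X) & \Vd(a,X)\\\hline
a\text{ contains a variable of }X & \{0\} & \{0,\half\}\\
\text{otherwise} & \{0,\half,1\} & \{0,1\}
\end{array}
\]
The other clauses are common to $V=\Vi$ and $V=\Vd$. For sets of values, $S\odot S'$ means $\{u\odot v\mid u\in S,\ v\in S'\}$.
\begin{itemize}
\item $V(\bot,X)=\{0\}$. The set $V(t=t',X)$ is $\{1\}$ if both terms are in $X$, $\{0\}$ if exactly one is, and $\{0,1\}$ otherwise.
\item $V(\ch{a},X)=\{v\vee\neg v\mid v\in V(a,X)\}$ for an atom $a$. In all other cases, $V(\alpha\odot\beta,X)=V(\alpha,X)\odot V(\beta,X)$ for $\odot\in\{\wedge,\vee,\to\}$.
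\item $V(\Next\alpha,X)=V(\nec\alpha,X)=V(\pos\alpha,X)=V(\alpha,X)$.
\item $V(\alpha\Un\beta,X)=V(\beta,X)\vee(V(\alpha,X)\wedge V(\beta,X))$. For $\Rel$, exchange $\wedge$ and $\vee$.
\item $V(\forall x\,\alpha,X)=V(\alpha,X\cup\{x\})\wedge V(\alpha,X\setminus\{x\})$. For $\exists$, use $\vee$.
\end{itemize}
\end{definition}

An occurrence of a subformula is \emph{positive} if it lies in the antecedents of an even number of implications, and \emph{negative} otherwise.

\begin{definition}
A sentence $\varphi$ is \emph{safe} if the following two conditions hold.
\begin{description}
\item[(S1)] $\half\notin\Vd(\varphi,\emptyset)$.
\item[(S2)] For each subformula $Qx\,\psi$, every occurrence of $x$ in $\psi$ lies in an occurrence of a subformula $\chi$ of $\psi$ such that $\Vi(\chi,X)=\{v\}$ for all $X$ with $x\in X\subseteq\{x\}\cup\{y\mid y\text{ is bound in }\psi\}$. If $Q=\forall$, then $v$ is $1$ for $\chi$ positive in $\psi$ and $0$ for $\chi$ negative. If $Q=\exists$, the two values are exchanged.
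\end{description}
\end{definition}

The use of a three-valued evaluation and the polarity condition in (S2) come from the weakly restricted variables of~\cite{CPV09,LLP}. What we add is the temporal clauses, the choice clause, and the case analysis on one element at each quantifier. Since $V(\psi,X)$ depends only on which free variables of $\psi$ are in $X$, safety can be checked in time $2^k$ times a polynomial, where $k$ bounds the number of free variables of a subformula.

Sentences \eqref{e1}, \eqref{e2} and \eqref{e4} are safe, and \eqref{e3} is not. Take the implication in~\eqref{e4}. If $x,y\in X$, its antecedent has $\Vd=\{0\}$; otherwise one of the choices has $\Vd=\{1\}$. This gives (S1). If $x\in X$ or $y\in X$, one of the choices has $\Vi=\{1\}$, which gives (S2).

\begin{proposition}\label{prop:old}
The following sentences are safe:
\begin{enumerate}
\item[(i)] the universal closures of $B\to G$ and $\nec(B\to G)$, where $B$ and $G$ are quantifier-free and every variable occurs in an atom reached from the root of $B$ through $\wedge,\Next,\nec,\pos$ and right arguments of $\Un$ and $\Rel$;
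\item[(ii)] the prenex sentences that are safe in the sense of~\cite{LLP};
\item[(iii)] conjunctions of safe sentences.
\end{enumerate}
In particular, body-safe programs are safe.
\end{proposition}

Item (i) is the binding criterion for TEL described in~\cite{HNRS26}, read in our setting.

\begin{theorem}[Domain independence]\label{th:di}
Let $\varphi$ be a safe sentence and let $C\supseteq C_\varphi$ be finite and non-empty. For every $(D,\sigma)$, finite or infinite,
\[
\TSM(\varphi,D,\sigma)=\TSM(\varphi,\sigma(C),\sigma)=\TSM(\Gr_C(\varphi),D,\sigma).
\]
In particular, $\varphi$ is domain independent.
\end{theorem}

The extension is proper even up to finite equivalence. A total model of a sentence that is safe in the sense of~\cite{Source} or~\cite{LLP} remains a model when all atoms with unnamed elements are removed from $\bH$ (see \cite[Proposition~5]{Source} and \cite[Lemma~4]{LLP}). For~\eqref{e4}, this fails whenever two unnamed elements are cleared.

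\section{Strong Domain Independence}

Domain independence is not preserved when a theory grows. The sentence $\forall x(\neg q(x)\to p)$ has it, but loses it once the fact $q(c)$ is added. A condition that is checked statement by statement must therefore guarantee something stronger.

\begin{definition}
A sentence $\varphi$ is \emph{strongly domain independent} if $\varphi\wedge\Pi$ is domain independent for every body-safe program $\Pi$.
\end{definition}

\begin{theorem}[Characterisation]\label{th:main}
For any sentence $\varphi$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi$ is strongly domain independent;
\item[(b)] $\varphi$ passes {\rm(Ins)} and {\rm(Del)};
\item[(c)] $\varphi$ is finitely equivalent to a safe sentence.
\end{enumerate}
The sentence in (c) can be computed from $\varphi$, and has no new predicates or constants.
\end{theorem}

\begin{corollary}\label{cor}
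The strongly domain independent sentences form the largest class of domain independent sentences that contains all body-safe programs and is closed under conjunction.
\end{corollary}

The proof of the theorem uses only one non-splittable rule, $\forall x\,\nec(\Next w(x)\to w(x))$. The corollary cannot do without such rules.

\begin{proposition}\label{prop:nolargest}
There is no largest class of domain independent sentences that contains the body-safe \emph{splittable} programs and is closed under conjunction.
\end{proposition}

If the sentence under study is itself a splittable program, there is an exact answer for splittable contexts too. To state it we use \emph{virtual constants} $*_1,*_2,\dots$, which stand for distinct new elements. To \emph{eliminate} them, replace by $\bot$ each atom containing one. Replace each equality containing one by $\top$ if its two sides are identical, and by $\bot$ otherwise.

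Given a rule, let $U$ be the set of its variables that occur in no conjunct $a$ or $\Next a$ of the body. Replace each variable of $U$, in all possible ways, by a variable of the rule outside $U$, a constant of the rule, or one of $*_1,\dots,*_{|U|}$. Eliminate the virtual constants. Then delete the conjuncts that became true, the disjuncts that became false, and the rules in which a conjunct became false. Doing this for every rule of $\Pi$ gives a body-safe program $\Pi^-$, which is splittable if $\Pi$ is.

Call a structure \emph{local} if $H_i\ne T_i$ for at most one $i$.

\begin{theorem}\label{th:prog}
Let $\Pi$ be a program.
\begin{enumerate}
\item[(i)] $\Pi$ is strongly domain independent iff it is finitely equivalent to $\Pi^-$.
\item[(ii)] Suppose that $\Pi$ is splittable. Then $\Pi\wedge\Pi'$ is domain independent for every body-safe splittable $\Pi'$ iff $\Pi$ and $\Pi^-$ have the same finite local models.
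\end{enumerate}
\end{theorem}

\section{Deciding Strong Domain Independence}

For the relational calculus, domain independence is undecidable~\cite{DiP69}. In our case, the two tests locate the boundary by quantifier prefix. Call a sentence \emph{alternation-free} if it is built with $\wedge,\vee,\to$ from sentences $\forall\bar x\,\psi$ and $\exists\bar x\,\psi$, where $\psi$ is any quantifier-free temporal formula. All programs are of this kind.

\begin{theorem}\label{th:comp}
Deciding strong domain independence is:
\begin{enumerate}
\item[(i)] {\rm EXPSPACE}-complete for alternation-free sentences, and already for splittable programs;
\item[(ii)] {\rm PSPACE}-complete for prenex sentences with a fixed prefix $\forall^k$ or $\exists^k$, $k\ge1$;
\item[(iii)] $\Pi^0_1$-complete for arbitrary sentences, and for prenex sentences with any fixed prefix containing both quantifiers. Hardness needs only unary predicates and $\Next,\nec,\pos$, with no equality or constants.
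\end{enumerate}
The property in Theorem~\ref{th:prog}(ii) is also {\rm EXPSPACE}-complete.
\end{theorem}

The pattern resembles the one found for HyperLTL satisfiability by Finkbeiner and Hahn~\cite{FH16}. We borrow their idea of using $\forall\exists$ to demand a successor for every object.

\section{Conclusions}

We have extended the domain independence theorem of~\cite{Source} from splittable rules to safe sentences of any shape. Up to finite equivalence, the new condition cannot be relaxed while still accepting the body-safe programs and being closed under conjunction. For programs, the original requirement that variables occur in the positive body already reaches this limit. For alternation-free sentences, one can decide whether a safe equivalent exists.

The safe equivalent that we construct can be exponentially larger than the given sentence, and we do not know whether this is avoidable. Function symbols, past operators and finite traces are not treated here.

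\section*{Appendix. Proofs}

We often use the fact that $u\to v$ equals $\half$ only when $u=1$ and $v=\half$.

\begin{proof}[Proof of Proposition~\ref{prop:old}]
(i) If $X$ contains a variable of $B\to G$, induction along the path to its atom gives $\Vi(B,X)=\{0\}$ and $\Vd(B,X)\subseteq\{0,\half\}$. The first fact yields (S2), with $\chi$ equal to $B\to G$. The second yields $\half\notin\Vd(B\to G,X)$. If $X$ contains no variable of $B\to G$, then every subformula has $\Vd\subseteq\{0,1\}$. Since $\{0,1\}$ is closed under minima, (S1) follows.

(ii) In~\cite{LLP}, a quantifier-free formula $F$ has a set $RV(F)$ of restricted variables. It consists of the variables of $F$ if $F$ is an atom or an equality with a constant. It is the union for $\wedge$, the intersection for $\vee$, and empty otherwise. By induction, $\Vd(F,X)\subseteq\{0,\half\}$ whenever $RV(F)$ meets $X$.

Their first requirement is that each occurrence of a variable $x$ outside all antecedents lies in some $F\to G$ with $x\in RV(F)$. If a quantifier-free $\theta$ meets this requirement for all $x\in X$, then $\half\notin\Vd(\theta,X)$, by induction on $\theta$. The only non-trivial case is $\theta=F\to G$. There, either $RV(F)$ meets $X$, or $G$ inherits the requirement. This gives (S1).

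Their second requirement is (S2) with another condition on $\chi$: after replacing by $\bot$ the atomic formulas in which $x$ is restricted, $\chi$ must simplify to $\top$ (for $v=1$) or $\bot$ (for $v=0$) by the usual laws for these constants. The replaced formulas have $\Vi=\{0\}$ when $x\in X$. The laws remain valid for non-empty sets of values, and the choice clause only shrinks a set. Hence $\Vi(\chi,X)=\{v\}$.

Item (iii) is immediate.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\M=\tuple{(D,\sigma),\bH,\bT}$, where $D$ may be infinite and has at least two elements, and let $d\in D\setminus\sigma(C_\psi)$. Let $X=\mu^{-1}(d)$. If $d$ does not occur in $\bT$, then $|\psi|_i^{\M,\mu}\in\Vi(\psi,X)$. If $\bH=\bT-d$, then $|\psi|_i^{\M,\mu}\in\Vd(\psi,X)$.
\end{lemma}
\begin{proof}
We use induction on $\psi$, for all $\mu$ and $i$. Atomic formulas, choices and connectives are immediate. As there are only three values, all minima and maxima are attained. This settles $\Next$, $\nec$ and $\pos$.

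The value of $\alpha\Un\beta$ at $i$ is the maximum of $|\beta|_i$ and of the terms with $j>i$. The largest of those terms equals $\min(|\alpha|_l,|\beta|_j)$ for some $l$ and $j$, as the clause requires. Release is dual.

For $\forall x\,\alpha$, the value at $x=d$ lies in $V(\alpha,X\cup\{x\})$, and the minimum over the non-empty set $D\setminus\{d\}$ lies in $V(\alpha,X\setminus\{x\})$. The case of $\exists$ is dual.
\end{proof}

\begin{lemma}\label{lem:tests}
Condition {\rm(S1)} implies {\rm(Del)}, and {\rm(S2)} implies {\rm(Ins)}.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:sound}. For the second we adapt the argument of \cite[Lemma~8]{LLP}. Let $\M$ have universe $A$ and let $\M^+=\M+\{d\}$. We show by induction that each subformula has the same value in $\M$ and $\M^+$, at each instant and under each assignment $\mu$ into $A$. Only quantifiers need an argument.

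Consider $\forall x\,\psi$. Among the subformulas $\chi$ supplied by (S2), take the outermost ones. Replace the positive ones by $\top$ and the negative ones by $\bot$. The result $\psi'$ does not contain $x$.

Work in $\M^+$. When $x$ denotes $d$, each replaced $\chi$ has the value of its replacement, by Lemma~\ref{lem:sound}. This holds at every instant and for all values of the variables bound in $\psi$. So $\psi$ at $x=d$ has the value of $\psi'$. When $x$ denotes any $e\in A$, the value of $\psi$ is at most that of $\psi'$, because $\to$ is antitone in its antecedent and all other argument positions are monotone. As $A\neq\emptyset$, the minimum over $A^+$ equals the minimum over $A$, and the induction hypothesis applies. The case of $\exists$ is dual.
\end{proof}

The next construction is a temporal, three-valued version of the reduction to active-domain quantifiers in database theory~\cite{HS94}. Fix a sentence $\varphi$ of quantifier depth $q$. Let $\act(x)$ be $\pos$ applied to the disjunction of all formulas
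\[
\exists\bar y\ p(y_1,\dots,y_{j-1},x,y_{j+1},\dots,y_n),
\]
where $p$ is an $n$-ary predicate of $\varphi$ and $1\le j\le n$. For a formula $\psi$, possibly with virtual constants, we define $\psi^\circ$. On atomic formulas, $^\circ$ eliminates the virtual constants. It commutes with connectives and temporal operators, and
\begin{align*}
(\forall x\,\psi)^\circ&=\forall x\,(\neg\neg\act(x)\to\psi^\circ)\wedge\textstyle\bigwedge_t(\psi[x:=t])^\circ,\\
(\exists x\,\psi)^\circ&=\exists x\,(\neg\neg\act(x)\wedge\psi^\circ)\vee\textstyle\bigvee_t(\psi[x:=t])^\circ.
\end{align*}
Here $t$ ranges over the \emph{parameters}, together with the first virtual constant $*$ that does not occur in $\psi$. The parameters are the constants in $C_\varphi$, the free variables of $\psi$ other than $x$, and the virtual constants in $\psi$.

\begin{lemma}\label{lem:circ}
The sentence $\varphi^\circ$ satisfies {\rm(S2)}. Moreover, $|\varphi^\circ|^\M=|\varphi|^{\M+N}$ for every $\M$ and every finite or infinite $N$ with $|N|\ge q$.
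\end{lemma}
\begin{proof}
For a quantifier inside $\act$, take the atom as $\chi$. For the others, take the whole scope, using that $\Vi(\neg\neg\act(x),X)=\{0\}$ when $x\in X$. This proves (S2).

Interpret $*_1,\dots,*_q$ as distinct elements of $N$. We prove $|\psi^\circ|_i^{\M,\mu}=|\psi|_i^{\M+N,\mu}$ for assignments $\mu$ into the universe of $\M$. The induction is on the size of $\psi$, over formulas whose quantifier depth plus number of distinct virtual constants is at most $q$. Again only quantifiers need an argument.

Call an element \emph{active} if it occurs, under a predicate of $\varphi$, in some $T_j$ with $j\ge i$. At instant $i$, the formula $\neg\neg\act(x)$ has value $1$ on active elements and $0$ on the rest. By the induction hypothesis, $(\forall x\,\psi)^\circ$ therefore computes the minimum of $\psi$ in $\M+N$ over the active elements, the values of the parameters, and $*$.

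Let $e$ be any other element. Exchanging $e$ and $*$ fixes the parameters, and preserves the extensions of the predicates of $\varphi$ in $H_j$ and $T_j$ for all $j\ge i$. Values at $i$ do not depend on earlier instants. So $\psi$ has the same value at $x=e$ as at $x=*$, and $e$ does not affect the minimum. The case of $\exists$ is dual.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:di}]
Let $A=\sigma(C)$. Suppose $\bT\in\TSM(\varphi,D,\sigma)$ and $d\in D\setminus A$. The value of $\varphi$ in $\tuple{\bT-d,\bT}$ is not $0$ by~\eqref{pers}, and not $\half$ by (S1) and Lemma~\ref{lem:sound}. Stability gives $\bT-d=\bT$. Hence $\bT$ is a trace over $A$.

It remains to show that $|\varphi|^\M=|\varphi|^{\M+(D\setminus A)}$ for every $\M$ with universe $A$. If $D\setminus A$ is finite, apply (Ins) repeatedly. If it is infinite, Lemma~\ref{lem:circ} first lets us replace it by a set of $q$ elements. This proves the first equality, and the second is~\eqref{gr}.
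\end{proof}

We use the following result of Sistla and Clarke~\cite{SC85}: satisfiability of propositional LTL is in PSPACE, and every satisfiable formula has an ultimately periodic model.

\begin{lemma}\label{lem:ltl}
Fix $\varphi,A,\sigma,d$ and one of the two tests. In time polynomial in the size of the grounding of $\varphi$ over $A^+$, one can build an LTL formula that is satisfiable iff the test fails for $A,\sigma,d$. If it fails, it does so at an ultimately periodic pair $(\bH,\bT)$ that uses only predicates of $\varphi$. The same holds for {\rm(Ins)} restricted to local structures.
\end{lemma}
\begin{proof}
Expand the quantifiers of $\varphi$ over $A$ and over $A^+$, and evaluate constants and equalities. Call the results $\alpha$ and $\beta$. Atoms absent from $\beta$ can be removed from both traces without affecting failure.

As in~\cite{ACPV08}, give each remaining atom $a$ two variables $a^h$ and $a^t$, subject to $\nec(a^h\to a^t)$. Let $\psi^t$ replace each $a$ by $a^t$. Let $\psi^h$ replace each $a$ by $a^h$ and commute with all operators, except that
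\[
(\psi_1\to\psi_2)^h=(\psi_1^h\to\psi_2^h)\wedge(\psi_1^t\to\psi_2^t).
\]
By induction, $\psi^h$ holds iff $\psi$ has value $1$, and $\psi^t$ holds iff $\psi$ has positive value. The translation has quadratic size.

Failure of (Ins) is expressed by $\neg((\alpha^h\leftrightarrow\beta^h)\wedge(\alpha^t\leftrightarrow\beta^t))$, with $\nec\neg a^t$ for the atoms containing $d$. Failure of (Del) is expressed by $\beta^t\wedge\neg\beta^h$, with $\nec\neg a^h$ for the atoms containing $d$ and $\nec(a^t\to a^h)$ for the others. Locality is $\nec(\eta\to\Next\nec\neg\eta)$, where $\eta=\bigvee_a(a^t\wedge\neg a^h)$.
\end{proof}

Next we need a sentence that recognises the deletion of one element, in a way that $\Vd$ can detect. Let $r$ be the largest arity of a predicate of $\varphi$, or $0$ if there is none. Define
\[
\delta=\bigwedge_{p_0,\dots,p_r}\forall\bar y_0\cdots\forall\bar y_r\Big(\bigwedge_{z\in\bar y_0}\mathit{out}(z)\ \to\ \bigvee_{j=0}^r\nec\,\ch{p_j(\bar y_j)}\Big).
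\]
The $p_j$ range over the predicates of $\varphi$, the $\bar y_j$ are disjoint tuples of distinct variables, and
\[
\mathit{out}(z)=\act(z)\vee\bigvee_{c\in C_\varphi}z=c\ \vee\ \bigvee_{j=1}^r\ \bigwedge_{y\in\bar y_j}z\ne y .
\]

\begin{lemma}\label{lem:delta}
The sentence $\delta$ satisfies {\rm(S2)}, and $\Vd(\delta,\emptyset)=\{1\}$. If $\bT$ uses only predicates of $\varphi$ and $\tuple{(D,\sigma),\bH,\bT}\models\delta$, then $\bH=\bT$ or $\bH=\bT-d$ for some $d\in D\setminus\sigma(C_\varphi)$.
\end{lemma}
\begin{proof}
Fix one of the implications. If $X$ meets some $\bar y_j$, then the $j$-th disjunct has $\Vi=\{1\}$, and so does the implication. The quantifiers inside $\act$ are treated as in Lemma~\ref{lem:circ}. This gives (S2).

Now take any $X$. If $X$ is disjoint from some $\bar y_j$, the $j$-th disjunct has $\Vd=\{1\}$. Otherwise, pick $z\in X\cap\bar y_0$. Then $\Vd(\act(z),X)\subseteq\{0,\half\}$, and every other disjunct of $\mathit{out}(z)$ has $\Vd=\{0\}$. So the antecedent has $\Vd\subseteq\{0,\half\}$, while the consequent has $\Vd\subseteq\{\half,1\}$. In both cases the implication has $\Vd=\{1\}$. Hence $\Vd(\delta,\emptyset)=\{1\}$.

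For the last claim, call an atom \emph{missing} if it lies in some $T_i\setminus H_i$. The value of $\nec\,\ch{a}$ is $\half$ if $a$ is missing and $1$ otherwise. Assume $\bH\ne\bT$, and take a missing atom $a_0=p_0(e_1,\dots,e_n)$, so that $n\le r$. Call an element \emph{good} if it lies outside $\sigma(C_\varphi)$, does not occur in $\bH$, and occurs in every missing atom.

Suppose that no $e_j$ is good. For $1\le j\le n$, let $a_j$ be a missing atom without $e_j$ if there is one, and $a_0$ otherwise. For $n<j\le r$, let $a_j=a_0$. In the instance of $\delta$ given by $a_0,\dots,a_r$, every $\mathit{out}(e_j)$ has value $1$, and the consequent has value $\half$. This is a contradiction. So there is a good element $d$, and then $\bH=\bT-d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{(c) implies (b).} Given $A$ and $\sigma$, interpret in $A$ any additional constants of the safe sentence, and apply Lemma~\ref{lem:tests}.

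\medskip\noindent\emph{(b) implies (c).} Put
\[
\varphi^\natural=\neg\neg\varphi^\circ\wedge(\varphi^\circ\vee\delta).
\]
It satisfies (S2) by Lemmas~\ref{lem:circ} and~\ref{lem:delta}. Its first conjunct has $\Vd\subseteq\{0,1\}$ and its second has $\Vd=\{1\}$. So $\varphi^\natural$ is safe.

Let $\M$ be finite. We may assume that it uses only predicates of $\varphi$. By Lemma~\ref{lem:circ} and (Ins), $|\varphi^\circ|^\M=|\varphi|^\M$. Thus $\varphi^\natural$ and $\varphi$ can differ only if $|\varphi|^\M=\half$ and $|\delta|^\M=1$. In that case $\bH\ne\bT$, so Lemma~\ref{lem:delta} gives $\bH=\bT-d$ with $d\notin\sigma(C_\varphi)$. By (Ins) we may add an element, which ensures that $d$ is not the only one. This contradicts (Del).

\medskip\noindent\emph{(b) implies (a).} By the previous step, $\varphi\wedge\Pi$ is finitely equivalent to $\varphi^\natural\wedge\Pi$, which has no additional constants. If $\Pi$ is body-safe, the latter sentence is safe by Proposition~\ref{prop:old}, and Theorem~\ref{th:di} applies.

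\medskip\noindent\emph{(a) implies (b).} We build a program that leaves only two candidates for the first trace. The idea comes from the characterisation of strong equivalence in~\cite{LPV01}; see~\cite{CD14} for propositional TEL. Here it must be carried out with finitely many body-safe rules, and without naming $d$.

Suppose that a test fails for $A,\sigma,d$, and take $(\bH,\bT)$ from Lemma~\ref{lem:ltl}. By~\eqref{pers}, one of three cases occurs.
\begin{enumerate}
\item (Ins) fails, and $\tuple{\bT,\bT}$ satisfies $\varphi$ on exactly one of $A$ and $A^+$. We then replace $\bH$ by $\bT$.
\item (Ins) fails, $\tuple{\bT,\bT}$ satisfies $\varphi$ on both universes, and $\tuple{\bH,\bT}$ does so on exactly one.
\item (Del) fails. Then $\bH=\bT-d\neq\bT$, and on $A^+$ we have $\tuple{\bT,\bT}\models\varphi$ and $\tuple{\bH,\bT}\not\models\varphi$.
\end{enumerate}

Choose $k<m$ such that the pair has period $m-k$ from instant $k$ on. Put $j'=j+1$ for $j<m-1$, and $(m-1)'=k$. Let $\rho(0)=0$ and $\rho(i+1)=\rho(i)'$, so that $(H_i,T_i)=(H_{\rho(i)},T_{\rho(i)})$.

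Name each $e\in A$ by a fresh constant $c_e$. For an atom $a$ over $A^+$, let $\hat a$ result from replacing each $e\in A$ by $c_e$ and $d$ by the variable $x$. In cases 1 and 2, fix $e_0\in A$ and put $\tau=c_{e_0}$ and $\gamma=\top$. In case 3, put $e_0=d$, $\tau=x$ and $\gamma=\bigwedge_{e\in A}x\ne c_e$. With fresh predicates $s_0,\dots,s_{m-1},w$, let $\Pi$ consist of the following rules, for $j<m$:
\begin{align}
& s_0,\qquad \nec(s_j\to\Next s_{j'}),\qquad \nec(s_j\to\hat a) && (a\in H_j),\label{r1}\\
& \nec(s_j\wedge\hat a\wedge\gamma\to w(\tau)),\qquad \nec(s_j\wedge w(\tau)\to\hat a) && (a\in T_j\setminus H_j),\label{r2}\\
& \nec(w(x)\to\Next w(x)),\qquad \nec(\Next w(x)\to w(x)).\label{r3}
\end{align}
This program is body-safe. Indeed, \eqref{r1} is always ground, \eqref{r2} is ground in cases 1 and 2, and in case 3 every atom of $T_j\setminus H_j$ contains $d$.

Let $H_i^*=H_i\cup\{s_{\rho(i)}\}$. In case 1 let $\bT^*=\bH^*$, and otherwise let $T_i^*=T_i\cup\{s_{\rho(i)},w(e_0)\}$. We claim that on $A^+$, and in cases 1 and 2 also on $A$, every $\bK\le\bT^*$ satisfies
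\begin{equation}\label{claim}
\tuple{\bK,\bT^*}\models\Pi\quad\text{iff}\quad\bK\in\{\bH^*,\bT^*\}.
\end{equation}
Since $\Pi$ has no negated atoms, the left side says that $\bK$ and $\bT^*$ are both closed under the rules. The trace $\bT^*$ is closed; in case 3 this uses that $\gamma$ holds only of $d$. The trace $\bH^*$ is closed under~\eqref{r1}, and satisfies no body in~\eqref{r2} or~\eqref{r3}.

Conversely, a closed $\bK$ contains $\bH^*$ by~\eqref{r1}. If it contains anything more, then it contains $w(e_0)$ at some instant, by the first rule of~\eqref{r2}. By~\eqref{r3} it contains $w(e_0)$ at every instant. The second rule of~\eqref{r2} then gives $\bK=\bT^*$. This proves~\eqref{claim}.

The fresh predicates do not occur in $\varphi$. So, on each of these universes, $\bT^*$ is a temporal stable model of $\varphi\wedge\Pi$ iff $\tuple{\bT,\bT}\models\varphi$ and either $\bH=\bT$ or $\tuple{\bH,\bT}\not\models\varphi$. In cases 1 and 2, this holds on exactly one of $A$ and $A^+$. In case 3 it holds on $A^+$, while $\bT^*$ is not a trace over $A$. All constants are interpreted in $A$, so $\varphi\wedge\Pi$ is not domain independent.
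\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Taking the empty program shows that these sentences are domain independent. By (c) and Proposition~\ref{prop:old}, they include the body-safe programs and are closed under conjunction. If $\varphi$ belongs to any class with these properties, so does $\varphi\wedge\Pi$ for every body-safe $\Pi$. Hence $\varphi$ is strongly domain independent.
\end{proof}

Consider an instance of a splittable rule at a given instant. There is an instant $n$, its \emph{head instant}, such that all head atoms are evaluated at $n$ and all body atoms at instants at most $n$.

\begin{proof}[Proof of Proposition~\ref{prop:nolargest}]
Let $\varphi=\forall x(\neg\neg q(x)\to\Next p(x))$, and let $\Pi$ be body-safe and splittable. We show that $\varphi\wedge\Pi$ is domain independent. It satisfies (S2), hence (Ins). So it suffices to show that no unnamed element $d$ occurs in a temporal stable model $\bT$.

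Suppose that $d$ first occurs at instant $i$. Obtain $\bH$ by removing the atoms with $d$ from $T_i$ only. By~\eqref{pers}, an instance of one of our implications can fail in $\tuple{\bH,\bT}$ only with value $\half$. Its head then contains $d$ and is evaluated at $i$. For a rule of $\Pi$, some positive body atom then contains $d$ and is evaluated no later than $i$, so the body has value at most $\half$. For $\varphi$, we get $i=1$, so $q(d)\notin T_0$ and the body has value $0$. Thus $\tuple{\bH,\bT}$ is a model, contradicting stability.

Hence the conjunctions formed from $\varphi$ and body-safe splittable rules are a class of the required kind. The body-safe programs are another. A class containing both would contain $\varphi\wedge\forall x(\Next p(x)\to q(x))$. This sentence is not domain independent, since it has the temporal stable model $\{q(d)\},\{p(d)\},\emptyset,\emptyset,\dots$ for every element $d$.
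\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prog}]
Let $N$ be finite, with at least as many elements as $\Pi$ has variables. We first show that
\begin{equation}\label{minus}
|\Pi^-|^\M=|\Pi|^{\M+N}.
\end{equation}
Each instance of a rule of $\Pi^-$ in $\M$ has the value of an instance of a rule of $\Pi$ in $\M+N$, obtained by interpreting the virtual constants in $N$. This gives $\ge$.

Conversely, take an instance of a rule of $\Pi$ in $\M+N$. If a variable outside $U$ has its value in $N$, the body has value $0$. Otherwise, replace each $y\in U$ by a variable outside $U$ or a constant of the rule with the same value, if there is one. Replace the remaining variables of $U$ by virtual constants, using the same one exactly when their values agree. This preserves the values of all equalities. So either the body has value $0$, or we obtain an instance of $\Pi^-$ by deleting conjuncts of the body and disjuncts of the head. Such deletions cannot increase the value. This gives $\le$.

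Since $\Pi^-$ passes (Ins), equation~\eqref{minus} shows that $\Pi$ passes (Ins) iff it is finitely equivalent to $\Pi^-$. With Theorem~\ref{th:main}, this proves (i). In the same way, $\Pi$ passes (Ins) on local structures iff $\Pi$ and $\Pi^-$ have the same finite local models. Here we use~\eqref{pers} and the fact that total structures are local.

For (ii), we note that the temporal stable models of a splittable program are determined by its local models. Indeed, let $\tuple{\bH,\bT}$ be a model, and let $i$ be least with $H_i\ne T_i$. Let $\bK$ be $\bT$ with $T_i$ replaced by $H_i$. An instance with head instant at most $i$ has the same value in $\tuple{\bK,\bT}$ as in $\tuple{\bH,\bT}$. Any other instance has a head of value $0$ or $1$, so it holds by~\eqref{pers}. Hence $\tuple{\bK,\bT}$ is a local model with $\bK<\bT$.

So, if $\Pi$ and $\Pi^-$ have the same finite local models, then $\Pi\wedge\Pi'$ and $\Pi^-\wedge\Pi'$ have the same temporal stable models on every finite universe. The latter program is body-safe, hence domain independent.

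Otherwise, (Ins) fails at a local, ultimately periodic pair, by Lemma~\ref{lem:ltl}. Use the construction in the proof of Theorem~\ref{th:main}, and let $\Pi'$ consist of \eqref{r1} and~\eqref{r2} only. This program is body-safe and splittable. In case 2 the traces differ at a single instant $i$, and periodicity forces $i<k$. We put $w(e_0)$ in $T_i^*$ only. Then~\eqref{claim} holds as before, and $\Pi\wedge\Pi'$ is not domain independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:comp}]
\emph{Upper bounds.} By Theorem~\ref{th:main}, we must decide the two tests. For Theorem~\ref{th:prog}(ii), we must decide (Ins) on local structures. Failure is decidable for each $A$ and $\sigma$ by Lemma~\ref{lem:ltl}. So the general problem is in $\Pi^0_1$.

Let $\varphi$ be alternation-free of size $n$, and suppose that a test fails. The failure involves at most two structures. In each of them, and for each component $Q\bar x\,\psi$, choose a tuple at which the minimum or maximum is attained. Let $A_0\subseteq A$ consist of $\sigma(C_\varphi)$, one arbitrary element of $A$, and the chosen elements other than $d$. Restrict the structure on $A$ to $A_0$, and the one on $A^+$ to $A_0\cup\{d\}$.

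This preserves the value of each component, because the value of $\psi$ depends only on the tuple and the constants. It also preserves locality and the relation $\bH=\bT-d$. So the test fails on a universe of size $O(n)$. We try all such $A_0$ and $\sigma$. If each component has at most $k\ge1$ quantifiers, the LTL formulas have size $n^{O(k)}$. This gives EXPSPACE in general, and PSPACE for fixed $k$.

\medskip\noindent\emph{Lower bounds in (i) and (ii).} We use the standard encoding of machines by Horn rules~\cite{DEGV01}. Take a deterministic one-tape machine for an EXPSPACE-complete language. On a given input, its configurations are words of length $2^n$ with a marker $\#$ at each end, where $n$ is polynomial in the input length. The next letter at an inner position is a function $f$ of the three letters around it, and halting configurations repeat. The initial word is $\#b_1\cdots b_\ell$ followed by blanks and $\#$.

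Write $[j]$ for the $n$-bit code of $j$ over the constants $0$ and $1$. Let $\Pi$ contain the facts
\begin{gather*}
\nec\mathit{Bit}(0),\quad \nec\mathit{Bit}(1),\quad \nec P_\#([0]),\quad \nec P_\#([2^n-1]),\\
F([\ell+1]),\qquad P_{b_j}([j])\quad(1\le j\le\ell),
\end{gather*}
and the following rules, for $0\le j<n$ and all letters $a,b,c$:
\begin{gather*}
\nec\big(\mathit{Bit}(x_1)\wedge\dots\wedge\mathit{Bit}(x_j)\to S(x_1\cdots x_j\,0\,1\cdots1,\ x_1\cdots x_j\,1\,0\cdots0)\big),\\
F(\bar x)\wedge S(\bar x,\bar y)\to F(\bar y),\qquad F(\bar x)\wedge S(\bar x,\bar y)\to P_{\mathrm{blank}}(\bar x),\\
\nec\big(S(\bar x,\bar y)\wedge S(\bar y,\bar z)\wedge P_a(\bar x)\wedge P_b(\bar y)\wedge P_c(\bar z)\to\Next P_{f(a,b,c)}(\bar y)\big).
\end{gather*}
Add $\nec(P_a(\bar x)\to\bot)$ for each accepting letter $a$, and the rule $\top\to u(x)$. The program is splittable.

By induction, every total model contains the atoms that describe the run, whatever $\sigma$ is. So, if the machine accepts, $\Pi$ has value $0$ in every structure and passes both tests. Otherwise the run gives a total model $\M$ on $\{0,1\}$. The last rule fails in $\M+\{d\}$, so (Ins) fails at a total, hence local, structure. This proves both EXPSPACE lower bounds.

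For (ii), start from a polynomial-space machine. Use a nullary predicate for each letter and cell, and write out the facts, transitions and constraints cell by cell. The only variable left is the one in $u(x)$, so the program can be written as $\forall x\,\psi$ with $\psi$ quantifier-free. The same argument applies to it. It also applies to $\exists x\,\neg\psi$, which has value $1$ exactly where $\forall x\,\psi$ has value $0$, and value $0$ elsewhere. Vacuous quantifiers give the longer prefixes.

\medskip\noindent\emph{Lower bound in (iii).} Halting of deterministic two-counter machines from empty counters is $\Sigma^0_1$-complete~\cite{Min67}. Given a machine, use a unary predicate $L_\ell$ for each label $\ell$, and unary predicates $R_0,R_1,R_2$. Let $\mathit{conf}(x)$ say that exactly one $L_\ell(x)$ holds and that, for $j=0,1,2$,
\[
\nec(\Next R_j(x)\to R_j(x))\wedge\pos\neg R_j(x).
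\]
In a total structure, such an $x$ encodes a label and three numbers $n_j(x)$, each being the number of instants at which $R_j(x)$ holds. We use $n_1,n_2$ as the counters and $n_0$ to count steps. The relations $n_j(x)=0$, $n_j(y)=n_j(x)$ and $n_j(y)=n_j(x)+1$ are expressed, respectively, by
\[
\neg R_j(x),\qquad\nec(R_j(x)\leftrightarrow R_j(y)),\qquad R_j(y)\wedge\nec(R_j(x)\leftrightarrow\Next R_j(y)).
\]
So there is a quantifier-free $\theta(x,y)$ that asserts $\mathit{conf}(x)$, $\mathit{conf}(y)$ and the following. If $x$ is not halting, then $y$ encodes the next configuration and $n_0(y)=n_0(x)+1$. If $x$ is halting, then $y$ encodes the initial configuration and $n_0(y)=0$.

The sentence $\forall x\exists y\,\theta$ has a finite total model iff the machine halts. A halting run supplies such a model. Conversely, follow witnesses $y$ in a finite model. Since $n_0$ cannot grow forever, we reach a halting element, then an initial one, and then a halting one again. The last segment is a halting run.

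Now consider $\forall x\exists y\,\neg\neg\theta$ and $\exists x\forall y\,\neg\theta$. If the machine does not halt, then by~\eqref{pers} they have the constant values $0$ and $1$ on finite structures, and pass both tests. If it halts, take a finite total model $\M$ of $\forall x\exists y\,\theta$. Both sentences change value in $\M+\{d\}$, since $\mathit{conf}(d)$ fails. Every prefix containing both quantifiers has $\forall\exists$ or $\exists\forall$ as a subsequence, so vacuous quantifiers complete the proof.
\end{proof}

\end{document}
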